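\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\sampler}{\ensuremath{\mathsf{BinSamp}}}
\newcommand{\clog}{\mathsf{Log}}
\newcommand{\logfact}{\mathsf{LogFactorial}}
\newcommand{\lancz}{\mathsf{Fact}^{\mathsf{Lancz}}}
\newcommand{\bin}{\mathsf{b}_{n,p}}
\newcommand{\sampdist}{\mathsf{b}^{\mathsf{BinSamp}}_{n,p}}
\newcommand{\dhat}{\mathsf{h}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\q}{\mathsf{q}}

\begin{document}

\title{The Statistical Distance of Binomial Samplers:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Library routines for Binomial sampling run transformed rejection with
approximate factorials, approximate logarithms and rounded arithmetic, so their
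output is only approximately Binomial. Sarkar, Chakraborty and Meel (CAV 2025)
bounded the resulting statistical distance. We give a short, elementary proof of
their theorem. The pairs of uniform variates on which one iteration returns a
given value are enclosed between two plane regions, and a substitution computes
both areas. The hat function cancels in this substitution, so the rounded
proposal distribution never has to be estimated. We obtain the original bound
without its $o(\eps)$ term and without assuming that rounding errors are random.
The same argument gives a smaller bound that does not involve the rejection
rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A randomized algorithm is usually analyzed as if its samples were exact, and is
then run with a library sampler that works in finite precision. Statistical
distance connects the two settings: each call to the sampler changes the
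probability of any outcome by at most the distance between the actual and the
intended distribution.

Sarkar, Chakraborty and Meel~\cite{SCM25} bounded this distance for the standard
Binomial sampler, and used the bound to certify a DNF counter. Their proof treats
the proposal step and the acceptance step separately. It estimates the
distribution of the rounded proposal under a probabilistic model of rounding,
which brings in ratios of neighbouring values of the hat function. It estimates
the acceptance ratio through an intermediate distribution, and controls one of
the error terms by the entropy of the Binomial distribution. The estimates are
then combined by expanding to first order in the unit round-off.

The question we take up is: \emph{how much of this analysis does the bound
need?} We show that an area computation, one count of numerical errors and a
short normalization lemma suffice. There are three reasons.
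\begin{enumerate}
\item The acceptance ratio contains the derivative of the map that generates the
proposal. When the two steps are treated together, the hat cancels even if the
proposal is rounded to the wrong integer. What remains is the length of an
interval.
\item The acceptance test needs to be accurate only where the ratio is at most
one. There all terms of its logarithm are uniformly bounded, so no entropy
estimate is needed.
\item Normalization does not change the odds of an event. Comparing odds avoids
both a separate estimate of the acceptance probability and any series expansion.
\end{enumerate}
We take from~\cite{SCM25} the algorithm and the accuracy specifications of its
primitives, in terms of which the theorem is stated. Everything else is proved
here.

\paragraph*{Organisation}
Section~\ref{sec:prelim} fixes the numerical model, and
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:analysis}
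describes the sampler, states the theorem and proves it.
Section~\ref{sec:conclusion} records the limits of the model.

\section{Preliminaries}\label{sec:prelim}

Fix an integer $n\ge1$ and $0<p<1$, and let $\Omega=\{0,\dots,n\}$. The Binomial
distribution is $\bin(k)=\binom nk p^k(1-p)^{n-k}$ for $k\in\Omega$, and
$\bin(k)=0$ for other integers. The statistical distance between distributions
$\p$ and $\q$ is $\dtv(\p,\q)=\max_A(\q(A)-\p(A))$. Logarithms are natural
unless a base is shown. We repeatedly use
\[
|\log(1+\theta)|\le2|\theta|\qquad\text{for }|\theta|\le\tfrac12 .
\]

\subsection{Approximating Factorials}

With fixed parameters $t$ and $g>-\frac12$, the Lanczos
approximation~\cite{Lan64} of $j!$ is
\[
\lancz(j)=\sqrt{2\pi}\,\bigl(j+g+\tfrac12\bigr)^{j+1/2}
e^{-(j+g+1/2)}A_{t,g}(j),
\]
where $A_{t,g}$ is the truncated Lanczos series. The parameter $\zeta$ denotes a
uniform bound on its relative error (see~\cite{Pug04}):
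\begin{equation}\label{eq:lancz}
|\lancz(j)-j!|\le\zeta\, j!\qquad(j=0,1,2,\dots).
\end{equation}

\subsection{Multiple-precision Arithmetic}

Machine numbers have $\beta\ge1$ significant bits and an unbounded exponent.
Rounding to the nearest machine number has relative error at most
$\eps=2^{-\beta}$. The operations $\oplus,\ominus,\otimes$ convert their operands
to machine numbers if necessary, and round the exact result. Integers in
$[0,2^\beta]$ are machine numbers. So is the input $p$, which implies
$1-p\ge\eps$.

\subsection{Approximate Computation of Logarithm}

For $x>0$, choose an integer $m$ with $s=2^mx\in[2^{\beta/2},2^\beta]$. The
computed logarithm is $\clog(x)=\pi/(2\,\mathrm{AGM}(1,4/s))-m\log2$, where
$\mathrm{AGM}$ is the arithmetic-geometric mean. Borwein and
Borwein~\cite{BB84} show that
\[
\Bigl|\frac{\pi}{2\,\mathrm{AGM}(1,4/s)}-\log s\Bigr|
\le\frac{64\,(10+\log s)}{s^2}\qquad(s\ge4).
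\]
For $\beta>8$ the right side is at most
$64(10+\beta\log2)\eps\le178\beta\eps$, which is the accuracy used
in~\cite{SCM25}. We also allow the argument to be rounded first, at a further
cost of $2\eps$. Thus, for $\beta>8$ and $x>0$,
\begin{equation}\label{eq:log}
|\clog(x)-\log x|\le\tau:=180\beta\eps .
\end{equation}
As in~\cite{SCM25}, the computed log-factorial is the formula for
$\log\lancz(j)$ with $\clog$ in place of $\log$:
\begin{equation}\label{eq:logfact}
\begin{split}
\logfact(j)={}&\tfrac12\clog(2\pi)
 +\bigl(j+\tfrac12\bigr)\clog\bigl(j+g+\tfrac12\bigr)\\
&-\bigl(j+g+\tfrac12\bigr)+\clog\bigl(A_{t,g}(j)\bigr).
\end{split}
\end{equation}

\section{Related Work}\label{sec:related}

The theorem and its model are due to Sarkar, Chakraborty and
Meel~\cite{SCM25}, and theirs is the only earlier proof that we know. Our count
of the errors of $\clog$ in Lemma~\ref{lem:test} follows theirs. Bounding the
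error of a sum by counting the roundings that each summand undergoes is a
textbook technique~\cite{Hig02}.

The sampler is an abstraction of H\"ormann's algorithm~\cite{Hor93}; for
transformed rejection in general, see H\"ormann and Derflinger~\cite{HD94}. The
substitution that we use is the classical reason why this method is correct in
exact arithmetic. Our point is that it applies equally well after rounding.
General perturbation bounds for rejection sampling, such as that of Koehler, Lee
and Risteski~\cite[Lemma~F.2]{KLR22}, instead multiply the error of the proposal
by the rejection rate. Remark~\ref{rem:variant} uses an argument of that kind.

It is known that $\dtv\le\tanh(H/4)\le H/4$, where $H$ is Hilbert's projective
distance; see Reeb, Kastoryano and Wolf~\cite{RKW11} and Cohen and
Fausti~\cite[Theorem~5.1]{CF23}. Lemma~\ref{lem:norm} is a version of
$\dtv\le H/4$ that allows an additive error, and we prove it directly.

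The effect of finite precision on random variate generation was discussed by
Monahan~\cite{Mon85}. More recently, Saad and Lee~\cite{SL25} constructed
generators that exactly match a given finite-precision distribution function.

\section{Analysis of Standard Binomial Samplers}\label{sec:analysis}

\subsection{Standard Binomial Sampling Algorithms}\label{sec:model}

Transformed rejection draws $u$ uniformly from $(-\frac12,\frac12)$, proposes
$k=\lfloor G(u)\rfloor$, and accepts with probability
\[
r_k(u)=\frac{\bin(k)\,G'(u)}{\alpha}.
\]
Here $G$ is the inverse distribution function of the hat, $G'$ is the reciprocal
of the hat, and $\alpha$ is the rejection rate. In~\cite{SCM25}, $G$ and $G'$ are
written $\mathcal H^{-1}$ and $\dhat^{-1}$. We use the notation $r_k(u)$ for
every $k\in\Omega$, whether or not $k=\lfloor G(u)\rfloor$. The requirements on
the hat are as follows.
\begin{description}
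\item[(H1)] $G$ is continuous and piecewise $C^1$, its range contains $(0,n+1)$,
and $G'\ge1$ (that is, the hat is at most $1$).
\item[(H2)] $r_k(u)\le1$ whenever $k=\lfloor G(u)\rfloor$.
\item[(H3)] $G(u)$ and $G'(u)$ are computed with relative error at most
$\delta:=c\eps$. The constant $c\ge1$ accounts for the arithmetic operations in
their formulas.
\end{description}
Any hat distribution $\dhat$ on $\Omega$ with $\bin\le\alpha\dhat$ satisfies (H1)
and (H2): the function $G$ is then piecewise linear, with slope $1/\dhat(k)$
where $\lfloor G\rfloor=k$. Curved functions $G$ with unbounded range, as
in~\cite{Hor93}, are also allowed. Integrating (H2) over $u$ gives $\alpha\ge1$.
Condition (H3) is the meaning of $c$ in~\cite{SCM25}. That paper further assumes
that the error in $G(u)$ is uniformly distributed, which we do not need.

Algorithm~\ref{alg:binsamp} is the sampler of~\cite{SCM25}, with the rejection of
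proposals outside $\Omega$ written out. Its iterations are independent and
identically distributed. We denote its output distribution by $\sampdist$.

\begin{algorithm}[ht]
\caption{$\sampler(n,p)$}\label{alg:binsamp}
\DontPrintSemicolon
$l_n\gets\logfact(n)$\;
\While{true}{
  draw $u\in(-\frac12,\frac12)$ and $v\in(0,1)$ uniformly and independently\;
  $x\gets$ computed value of $G(u)$;\quad $d\gets$ computed value of $G'(u)$\;
  $k\gets\lfloor x\rfloor$\;
  \If{$k\in\Omega$}{
    $l_k\gets\logfact(k)$;\quad $l_{n-k}\gets\logfact(n-k)$\;
    $\ell\gets l_n\ominus l_k\ominus l_{n-k}\oplus k\otimes\clog(p)
      \oplus(n-k)\otimes\clog(1-p)\oplus\clog(d)\ominus\clog(\alpha)$\;
    \lIf{$\clog(v)\le\ell$}{\Return $k$}
  }
}
\end{algorithm}

\subsection{Our Findings}

\begin{theorem}\label{thm:main}
Let $\beta\ge\max(2\lceil\log_2n\rceil,\lceil-\log_2p\rceil)$. Then
\begin{equation}\label{eq:main}
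\dtv\bigl(\bin,\sampdist\bigr)\le(1110\beta+3cp+c+\alpha c)\,n\eps+15\zeta .
\end{equation}
If moreover $\alpha\le2^\beta$, then
\begin{equation}\label{eq:sharp}
\dtv\bigl(\bin,\sampdist\bigr)\le(300n+810)\beta\eps+2(np+1)c\eps+3\zeta .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} is Theorem~1 of~\cite{SCM25} with the term $o(\eps)$
removed. A bound of $1$ or more asserts nothing; in all other cases the proof
also shows that the sampler halts with probability one.

The proof uses two lemmas. The first says that the numerical errors move the
acceptance threshold by a factor of at most $e^\eta$, where
\[
\eta:=(600n+1620)\beta\eps+2\delta+6\zeta .
\]

\begin{lemma}\label{lem:test}
Suppose that $n$, $1/p$ and $\alpha$ are at most $2^\beta$, that
$\delta\le\frac12$, and that $\eta\le2$. Consider an iteration whose computed
proposal $k\in\Omega$ satisfies $r_k(u)\le1$. It accepts if
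$v\le e^{-\eta}r_k(u)$, and it rejects if $v>e^{\eta}r_k(u)$.
\end{lemma}

The second lemma, which holds for any $\eta\ge0$, passes from one iteration to
the output of the loop.

\begin{lemma}\label{lem:norm}
Let $\p$ be a distribution and $\mu$ a nonnegative measure on $\Omega$, and let
$0\le\gamma<1$. Suppose that
\[
e^{-\eta}\bigl(\p(A)-\gamma\bigr)\le\mu(A)\le e^{\eta}\bigl(\p(A)+\gamma\bigr)
\qquad\text{for all }A\subseteq\Omega .
\]
Then $\mu(\Omega)>0$ and $\dtv\bigl(\p,\mu/\mu(\Omega)\bigr)\le\gamma+\eta/2$.
\end{lemma}

\subsection{Detailed Technical Analysis}

We first derive the theorem and then prove the two lemmas.

\begin{proof}[of Theorem~\ref{thm:main}]
If $\alpha>2^\beta$, the right side of~\eqref{eq:main} exceeds $1$. Otherwise
\eqref{eq:sharp} implies~\eqref{eq:main}, because $300n+810\le1110n$ and
$2\le(1+\alpha)n$. So it suffices to prove~\eqref{eq:sharp}. Its right side
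equals $\gamma+\eta/2$, where $\gamma=(2np+1)\delta$, and we may assume that it
is less than $1$. Then $\gamma<1$, $\delta<\frac12$ and $\eta<2$, so both lemmas
apply.

Fix $k\in\Omega$, let $P(k)$ be the probability that a single iteration returns
$k$, and put
\[
I=\Bigl[\frac{k}{1-\delta},\frac{k+1}{1+\delta}\Bigr),\qquad
J=\Bigl[\frac{k}{1+\delta},\frac{k+1}{1-\delta}\Bigr).
\]
The interval $I$, possibly empty, lies in $[k,k+1)$. By (H3), the computed
proposal equals $k$ if $G(u)\in I$, and only if $G(u)\in J$. Hence the iteration
returns $k$
\begin{align*}
\text{if}\quad &G(u)\in I\ \text{ and }\ 0<v\le e^{-\eta}r_k(u),\\
\text{and only if}\quad &G(u)\in J\ \text{ and }\ 0<v\le e^{\eta}r_k(u).
\end{align*}
For the first claim, (H2) gives $r_k(u)\le1$ and Lemma~\ref{lem:test} applies.
The second follows from Lemma~\ref{lem:test} when $r_k(u)\le1$, and from $v<1$
when $r_k(u)>1$.

The first of these two regions lies in the unit square from which $(u,v)$ is
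drawn, so $P(k)$ lies between their areas. The substitution $z=G(u)$ turns
$r_k(u)\,du$ into $\bin(k)\,dz/\alpha$, and the range of $G$ contains the
interior of $I$. Therefore
\[
e^{-\eta}\,\bin(k)\,|I|\le\alpha P(k)\le e^{\eta}\,\bin(k)\,|J| .
\]
The lengths satisfy $(1-\delta^2)|I|\ge1-(2k+1)\delta$ and
$(1-\delta^2)|J|=1+(2k+1)\delta$. So, with $\mu(k)=\alpha(1-\delta^2)P(k)$,
\[
e^{-\eta}\,\bin(k)\bigl(1-(2k+1)\delta\bigr)\le\mu(k)
\le e^{\eta}\,\bin(k)\bigl(1+(2k+1)\delta\bigr).
\]
Since $\sum_{k\in\Omega}\bin(k)(2k+1)\delta=\gamma$, summing over $k\in A$ gives
the hypothesis of Lemma~\ref{lem:norm} with $\p=\bin$. In particular
$P(\Omega)>0$, so the loop halts almost surely and
$\sampdist=P/P(\Omega)=\mu/\mu(\Omega)$. The lemma now gives~\eqref{eq:sharp}.
\qed
\end{proof}

\subsubsection{Error in the Acceptance Test}

\begin{proof}[of Lemma~\ref{lem:test}]
The condition $\eta\le2$ forces $\beta>10$ and $\zeta\le\frac13$. Write
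$\log r_k(u)=a_1+\dots+a_7$, where the $a_i$ are, in order,
\begin{gather*}
\log n!,\qquad -\log k!,\qquad -\log(n-k)!,\\
k\log p,\qquad (n-k)\log(1-p),\qquad \log G'(u),\qquad -\log\alpha .
\end{gather*}
The numbers $n$, $1/p$, $1/(1-p)$ and $\alpha$ lie in $[1,2^\beta]$, so
$|a_i|\le n\beta\log2$ for $i\ne6$, and $\bin(k)\ge2^{-n\beta}$. From (H1) and
$r_k(u)\le1$ we get $1\le G'(u)\le\alpha/\bin(k)\le2^{2n\beta}$. Thus
$\sum_i|a_i|\le8n\beta\log2$.

Let $y_1,\dots,y_7$ be the corresponding terms in the algorithm, with exact
products:
\[
l_n,\quad -l_k,\quad -l_{n-k},\quad k\,\clog(p),\quad (n-k)\,\clog(1-p),\quad
\clog(d),\quad -\clog(\alpha).
\]
The coefficients of $\clog$ in~\eqref{eq:logfact} add up to $j+2$. So
\eqref{eq:lancz} and~\eqref{eq:log} give
$|\logfact(j)-\log j!|\le(j+2)\tau+2\zeta$, and the first three terms have total
error at most $(2n+6)\tau+6\zeta$. The next two contribute at most $n\tau$. The
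last two contribute at most $2\tau+2\delta$, by (H3). Hence
\[
\sum_i|y_i-a_i|\le(3n+8)\tau+2\delta+6\zeta\le\eta\le2,
\]
and consequently $\sum_i|y_i|\le8n\beta\log2+2\le6n\beta$.

In the evaluation of $\ell$, each $y_i$ undergoes at most eight roundings: one
conversion, one multiplication and six additions or subtractions. Therefore
\[
\Bigl|\ell-\sum_iy_i\Bigr|\le\bigl((1+\eps)^8-1\bigr)\sum_i|y_i|
\le9\eps\cdot6n\beta .
\]
Adding the error $\tau$ of $\clog(v)$, we find
\[
\Bigl|\bigl(\ell-\clog(v)\bigr)-\log\frac{r_k(u)}{v}\Bigr|
\le(3n+9)\tau+54n\beta\eps+2\delta+6\zeta\le\eta .
\]
The iteration accepts exactly when $\ell-\clog(v)\ge0$, so both claims follow.
\qed
\end{proof}

\subsubsection{Error after Normalization}

\begin{proof}[of Lemma~\ref{lem:norm}]
Taking $A=\Omega$ shows that $\mu(\Omega)>0$. Fix $A$ and put $s=\p(A)+\gamma$.
We must show that $\mu(A)/\mu(\Omega)\le s+\eta/2$, and may assume $s<1$. The
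hypothesis gives $\mu(A)\le e^\eta s$ and
$\mu(\Omega\setminus A)\ge e^{-\eta}(1-s)$. Hence
\[
\frac{\mu(A)}{\mu(\Omega)}\le f(2\eta),\qquad\text{where }
f(z)=\frac{se^z}{se^z+1-s}.
\]
Since $f(0)=s$ and $f'=f(1-f)\le\frac14$, we have $f(2\eta)\le s+\eta/2$.
\qed
\end{proof}

Theorem~\ref{thm:main} is now proved. We add a remark on a second way to read
the algorithm.

\begin{remark}\label{rem:variant}
The pseudocode of~\cite{SCM25} evaluates the hat at $u$, as we do. The
calculations there identify this value with the hat at the computed integer $k$,
although the two may differ when $k\ne\lfloor G(u)\rfloor$.
Bound~\eqref{eq:main} also holds if the algorithm uses $1/\dhat(k)$ in place of
$G'(u)$, under the assumptions of those calculations: $\dhat$ is a distribution
on $\Omega$, the variable $G(u)$ is uniform within each cell $[j,j+1)$, and its
relative error $\theta$ is uniform on $[-\delta,\delta]$ and independent of
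$(u,v)$.

To see this, take $\gamma=\alpha n\delta$. Then $\gamma+\eta/2$ is at most the
right side of~\eqref{eq:main}. We may assume that it is less than $1$, which
gives the hypotheses of Lemma~\ref{lem:test}. The proof of that lemma is
unchanged with $1/\dhat(k)$ for $G'(u)$, and the ratio is now always at most $1$.
So $\mu(k)=\alpha P(k)$ is within a factor $e^\eta$ of
$\bin(k)\widetilde{\dhat}(k)/\dhat(k)$, where $\widetilde{\dhat}$ is the
distribution of the computed proposal. Given $\theta$, all points of a cell move
in the same direction by at most $(n+1)|\theta|$. Hence
$\Pr(k\ne\lfloor G(u)\rfloor)\le(n+1)\delta/2\le n\delta$. The function equal to
$\bin/\dhat$ on $A$ and to $0$ elsewhere has values in $[0,\alpha]$, so its mean
under $\widetilde{\dhat}$ is within $\gamma$ of its mean $\bin(A)$ under $\dhat$.
Lemma~\ref{lem:norm} gives~\eqref{eq:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

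The bound of Sarkar, Chakraborty and Meel follows from a comparison of two areas.
Rounding the proposal changes the width of the cell of $k$, and the errors in the
acceptance test change its height. Neither change depends on the shape of the
hat. This view also lowers the coefficient of $n\beta\eps$ from $1110$ to $300$
for large $n$. It removes the assumption of uniformly distributed errors, which
is listed as a limitation in~\cite{SCM25}.

\paragraph*{Limitations and Future Work}
Theorem~\ref{thm:main} is a statement about the numerical model of~\cite{SCM25},
and it shares the remaining idealizations of that model. The variates $u$ and $v$
are exact uniform reals, and $\clog$ has a uniform additive error. Inside
$\logfact$, only the Lanczos truncation and the logarithms contribute errors.
Condition (H3) must be checked for each formula for $G$, with attention to
cancellation near $G(u)=0$. A guarantee for a particular library would have to
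address these points in its code. We have not tried to optimize the constants.

\begin{thebibliography}{99}

\bibitem{BB84}
Borwein, J.M., Borwein, P.B.: The arithmetic-geometric mean and fast computation
of elementary functions. SIAM Review \textbf{26}(3), 351--366 (1984)

\bibitem{CF23}
Cohen, S.N., Fausti, E.: Hyperbolic contractivity and the Hilbert metric on
probability measures. arXiv:2309.02413 (2023)

\bibitem{Hig02}
Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM
(2002)

\bibitem{Hor93}
H\"ormann, W.: The generation of binomial random variates. Journal of
Statistical Computation and Simulation \textbf{46}(1--2), 101--110 (1993)

\bibitem{HD94}
H\"ormann, W., Derflinger, G.: The transformed rejection method for generating
random variables, an alternative to the ratio of uniforms method. Communications
in Statistics: Simulation and Computation \textbf{23}(3), 847--860 (1994)

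\bibitem{KLR22}
Koehler, F., Lee, H., Risteski, A.: Sampling approximately low-rank Ising
models: MCMC meets variational methods. arXiv:2202.08907 (2022)

\bibitem{Lan64}
Lanczos, C.: A precision approximation of the gamma function. Journal of the
SIAM, Series B: Numerical Analysis \textbf{1}(1), 86--96 (1964)

\bibitem{Mon85}
Monahan, J.F.: Accuracy in random number generation. Mathematics of Computation
\textbf{45}(172), 559--568 (1985)

\bibitem{Pug04}
Pugh, G.R.: An analysis of the Lanczos gamma approximation. Ph.D. thesis,
University of British Columbia (2004)

\bibitem{RKW11}
Reeb, D., Kastoryano, M.J., Wolf, M.M.: Hilbert's projective metric in quantum
information theory. arXiv:1102.5170 (2011)

\bibitem{SL25}
Saad, F.A., Lee, W.: Random variate generation with formal guarantees.
Proceedings of the ACM on Programming Languages \textbf{9}(PLDI), Article 152
(2025)

\bibitem{SCM25}
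Sarkar, U., Chakraborty, S., Meel, K.S.: Assessing the quality of Binomial
samplers: A statistical distance framework. In: CAV (2025). arXiv:2506.12061

\end{thebibliography}

\end{document}
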